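\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sub}{\subseteq}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{A dimension-free discrete Brunn-Minkowski inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $a\ge2$ and let $B\sub\ZZ^n$ be a finite set whose image under every rational linear map of rank $j$ has at least $a^j$ points. We prove that
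$|A+B|^{1/n}\ge|A|^{1/n}+(1+\eps)^{-1}|B|^{1/n}$
for every finite non-empty $A\sub\ZZ^n$, where $\eps=C(\log a)^{-1/7}$ and $C$ is an absolute constant. The error cannot decay faster than $1/\log a$. It follows that, for a fixed error, the number of hyperplanes in Ruzsa's discrete Brunn-Minkowski conjecture, proved by van Hintum, Keevash and Tiba, may be taken exponential in the dimension, which is the correct order. We also obtain a displacement convexity of entropy type inequality with no rounding, for finitely supported measures one of which has large entropy in all projections.
\end{abstract}

\maketitle

\section{Introduction}

The Brunn-Minkowski inequality is false for the counting measure on $\ZZ^n$, and many substitutes for it have been proposed, see e.g., \cite{GG,GRST,GT,HKS,HKT,INZ,KL,MRSZ,Slomka}. In this note we show that the inequality does hold, up to an error which is independent of the dimension and of the sizes of the two sets, as soon as one of the sets has no small projections. We then derive an entropic version.

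Throughout, $A,B,V$ are finite non-empty sets, $mB$ is the sum of $m$ copies of $B$, and $m\cdot B=\{mb\,;\,b\in B\}$. For a subgroup $\Lambda$ only, we abbreviate $m\cdot\Lambda$ to $m\Lambda$. The images of a set $B$ and of a random vector $X$ in the quotient by $\Lambda$ are denoted by $B/\Lambda$ and $X/\Lambda$. We write $\log$ for the logarithm to base $2$, and $c,C$ for positive absolute constants whose values may vary.

\subsection{Discrete Brunn-Minkowski inequalities}
One way to repair the inequality is to enlarge or to round the sum. Green and Tao \cite{GT} noted that the classical inequality, applied to $A+[0,1]^n$ and $B+[0,1]^n$, gives
\begin{equation}\label{eq:GT}
|A+B+\{0,1\}^n|^{1/n}\ge|A|^{1/n}+|B|^{1/n}\qquad\forall A,B\sub\ZZ^n;
\end{equation}
see \cite{INZ,MRSZ} for variants. Klartag and Lehec \cite{KL} rounded the midpoint up and down. Halikias, Klartag and Slomka \cite{HKS} extended their inequality to translation equivariant operations that are monotone in the sense of Knothe, and Slomka \cite{Slomka}, following Gozlan, Roberto, Samson and Tetali \cite{GRST}, approached these inequalities through entropy and couplings. Such results lose nothing as the dimension grows, but they do not bound $|A+B|$ itself by the Brunn-Minkowski expression.

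The other way is to keep $A+B$ and to exclude degenerate sets. Assuming that $B$ is $n$-dimensional is far from enough, as the extremal examples of Gardner and Gronchi \cite{GG} show. The following statement was conjectured by Ruzsa \cite[Conjecture 4.12]{RuzsaICM} and proved by van Hintum, Keevash and Tiba.

\begin{thm}[\cite{HKT}]\label{thm:HKT}
For every $n\ge1$ and $0<\eps<1$ there is a number $N(n,\eps)$ such that if $B\sub\ZZ^n$ is not covered by $N(n,\eps)$ parallel hyperplanes, then
\begin{equation}\label{eq:Ruzsa}
|A+B|^{1/n}\ge|A|^{1/n}+(1-\eps)|B|^{1/n}\qquad\forall A\sub\ZZ^n.
\end{equation}
\end{thm}

For fixed $n$, and $|A|/|B|$ bounded below, \cite{HKT} gives the optimal order of the error in terms of the number of hyperplanes. The proof places the sets inside progressions by Freiman's theorem, at a cost which depends on $n$ and is not made explicit. As for bounds that are uniform in $n$, the weak polynomial Freiman-Ruzsa theorem \cite[Theorem 1.3]{GGMT} yields $|B+B|^{1/n}\ge(1+c)|B|^{1/n}$ for the sets considered below, with a small constant $c$.

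We say that $B\sub\ZZ^n$ is {\em $a$-thick} if
\[
|B/W|\ge a^{\codim W}\qquad\text{for every linear subspace }W\sub\QQ^n.
\]
For an integer $a\ge2$, examples are the cube $\{1,\dots,a\}^n$, any set meeting all residue classes modulo $a$, any $a^n$ points in general position, and any set containing one of these. Our main theorem reads as follows.

\begin{thm}\label{thm:main}
There is an absolute constant $C_0\ge1$ with the following property. Let $n\ge1$ and $a\ge2$, and let $B\sub\ZZ^n$ be $a$-thick. Then for every $A\sub\ZZ^n$,
\[
|A+B|^{1/n}\ge|A|^{1/n}+\frac{|B|^{1/n}}{1+C_0(\log a)^{-1/7}}.
\]
\end{thm}

The error falls on $B$ alone, so the statement keeps its strength when $A$ is much larger than $B$. In that range it is an isoperimetric inequality for the Cayley graph generated by $B$, with a constant that tends to the sharp one as $a\to\infty$, uniformly in $n$.

The exponent $1/7$ is an artifact of the proof, but it cannot be replaced by a number larger than $1$. Indeed, for an integer $a\ge2$ take
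\[
n=\lceil\log a\rceil+2,\qquad A=\{1,\dots,N\}^{n-1}\times\{0\},\qquad B=A\cup\{1,\dots,a\}^n.
\]
As $N\to\infty$ we have $\limsup|A+B|/|A|\le2^{n-1}+a\le\frac34\,2^n$, so \eqref{eq:Ruzsa} forces $\eps\ge c/\log a$.

A set which is not covered by fewer than $a^n$ parallel hyperplanes is $a$-thick. Hence Theorem \ref{thm:main} contains Theorem \ref{thm:HKT}, in the following quantitative form.

\begin{cor}\label{cor:Ruzsa}
Theorem \ref{thm:HKT} holds with $N(n,\eps)=\lceil2^{(C_0/\eps)^7n}\rceil$.
\end{cor}

For fixed $n$, the dependence on $\eps$ is much better in \cite{HKT}. For fixed $\eps$, exponential growth in $n$ is necessary. To see this, let $A$ be an arithmetic progression and let $B$ consist of $A$ and $nN+1$ points in general position. Then $B$ is not covered by $N$ hyperplanes and $|A+B|\le(nN+3)|A|$, so \eqref{eq:Ruzsa} requires $nN+3\ge(2-\eps)^n$.

Another consequence concerns the lattice point enumerator.

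\begin{cor}\label{cor:volume}
Let $a\ge2$ and let $K\sub\RR^n$ be a convex body such that $K\cap\ZZ^n$ is $a$-thick. Then
$|K\cap\ZZ^n|^{1/n}\le\big(1+C_0(\log a)^{-1/7}\big)\Vol(K)^{1/n}$.
\end{cor}

This follows by applying Theorem \ref{thm:main} to $B=K\cap\ZZ^n$ and $A=B,2B,3B,\dots$, and using $|mB|\le m^n\Vol(K)+o(m^n)$. For related comparisons in the geometry of numbers, under hypotheses on all sublattices or projections, see \cite{RSD,RR} and the recent preprint \cite{Flat}.

\subsection{An entropic version}
Let $H(X)=-\sum_x\PP(X=x)\log\PP(X=x)$ be the Shannon entropy of a finitely supported random vector. The model for our second result is the displacement convexity theorem of \cite{GRST}, which is the starting point of \cite{Slomka}.

\begin{thm}[{\cite[Theorem 8]{GRST}}]
If $(X,Y)$ is the monotone coupling of two finitely supported probability measures on $\ZZ$, then
\[
H\big(\lfloor(X+Y)/2\rfloor\big)+H\big(\lceil(X+Y)/2\rceil\big)\ge H(X)+H(Y).
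\]
\end{thm}

Since Theorem \ref{thm:main} is uniform in $n$, it may be applied to Cartesian powers. This gives an inequality of the same kind for the sum itself, in dimensional form.

\begin{thm}\label{thm:entropy}
Let $a>2$ and let $\mu,\nu$ be finitely supported probability measures on $\ZZ^n$. Suppose that $Y\sim\nu$ satisfies $H(Y/W)\ge\codim W\cdot\log a$ for every linear subspace $W\sub\QQ^n$. Then there is a coupling $(X,Y)$ of $\mu$ and $\nu$ for which
\[
2^{H(X+Y)/n}\ge2^{H(X)/n}+\frac{2^{H(Y)/n}}{1+C_0(\log a)^{-1/7}}.
\]
\end{thm}

In \cite{Slomka}, entropy is disintegrated along a fixed decomposition of $\ZZ^n$. Here it is disintegrated along a chain of sublattices chosen according to the set. The chain either stops at a lattice in which the set occupies many residue classes, or converges to a subspace that violates thickness. The deep ingredient is the theorem of Gowers, Green, Manners and Tao \cite{GGMT} on Marton's conjecture. The idea of applying it to subsets of $\ZZ^n$ by repeated reduction modulo $2$ is due to Green, Manners and Tao \cite{GMT}.

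In Section \ref{sec:rich} we show that a set occupying many residue classes can replace the cube in \eqref{eq:GT}. In Section \ref{sec:thick} we find such sets among thick sets and their multiples. Theorems \ref{thm:main} and \ref{thm:entropy} are proved in Sections \ref{sec:main} and \ref{sec:entropy}.

\section{The rich case}\label{sec:rich}

A {\em dyadic lattice} is a subgroup of $\ZZ^n$ whose index is a power of $2$. We call $V\sub\ZZ^n$ {\em $(k,\eta)$-rich} if there are a dyadic lattice $\Lambda$ and $z\in\ZZ^n$ such that $(V-z)\cap\Lambda$ meets at least $2^{(1-\eta)kn}$ of the $2^{kn}$ cosets of $2^k\Lambda$ in $\Lambda$. This section is devoted to the following inequality.

\begin{prop}\label{prop:rich}
Let $k$ be a positive multiple of $8$, let $V$ be $(k,\eta)$-rich, and put $\xi=8\eta+3\cdot2^{-k/8}$. Then for all $A,B\sub\ZZ^n$,
\[
|A|^{1/n}+|B|^{1/n}\le2^{\xi}\Big(\frac{|A+B+V|}{|A+B|}\Big)^{\frac4{kn}}|A+B|^{1/n}\le2^\xi|A+B+V|^{1/n}.
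\]
\end{prop}

Put $q=2^k$. After an automorphism of $\ZZ^n$ we may assume that $\Lambda=D\ZZ^n$, where $D$ is a diagonal matrix whose diagonal entries $m_1,\dots,m_n$ are powers of $2$. Translating $V$ and passing to a subset, we may also assume that $V=DV_0$, where $V_0\sub\ZZ^n$ meets at least $q^{(1-\eta)n}$ residue classes modulo $q$.

\subsection{The compression $A^*$}
We attach to each set a {\em down-set} in $\NN^n=\{0,1,\dots\}^n$, that is, a set closed under decreasing coordinates. The first step uses initial terms of a space of functions, as in the theory of Newton-Okounkov bodies \cite{KK} and in least interpolation \cite{BR}. The second is the usual coordinate compression \cite{BL,GT}.

For $v\in\ZZ^n$ let $t^v=\prod_i(1+x_i)^{v_i}\in\FF_2[[x_1,\dots,x_n]]$. These elements are linearly independent. Let $L(A)$ be the span of $\{t^v\,;\,v\in A\}$. Order $\NN^n$ by the weight $\sum_i\alpha_i/m_i$, breaking ties lexicographically. This is a total additive ordering in which every non-empty set has a least element. For a non-zero power series $f$, let $\ord f$ be the least exponent occurring in it, and set
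\[
S(A)=\{\ord f\,;\,0\ne f\in L(A)\}.
\]
For a finite $S\sub\NN^n$, let $C_iS$ be obtained by replacing the part of $S$ on each line parallel to the $i$-th axis by the initial segment of the same size on that line. Define $A^*=C_n\cdots C_1S(A)$.

\begin{lem}\label{lem:star}
The set $A^*$ is a down-set, $|A^*|=|A|$, and $A^*+B^*\sub(A+B)^*$.
\end{lem}

\begin{proof}
By Gaussian elimination, $|S(A)|=\dim L(A)=|A|$. Since $\ord(fg)=\ord f+\ord g$, we have $S(A)+S(B)\sub S(A+B)$. The operators $C_i$ preserve cardinality and inclusion, and $C_iS+C_iT\sub C_i(S+T)$ because $|P+Q|\ge|P|+|Q|-1$ for finite non-empty $P,Q\sub\ZZ$. Finally, if $C_iS=S$, then the sizes of the sections of $S$ parallel to another axis $j$ are non-increasing in the $i$-th coordinate, so $C_iC_jS=C_jS$. Thus $A^*$ is fixed by every $C_i$.
\end{proof}

\subsection{The structure of $V^*$}
For $I\sub\{1,\dots,n\}$ and an integer $s\ge1$, let $Q_s^I$ be the set of $\alpha\in\NN^n$ with $\alpha_i<s$ for $i\in I$ and $\alpha_i=0$ for $i\notin I$.

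\begin{lem}\label{lem:box}
Put $w=q^{1/4}$. There is a set $I$ with $|I|\ge(1-\xi)n$ and $Q_w^I\sub V^*$.
\end{lem}

\begin{proof}
Let $y_i=x_i^{m_i}$. In characteristic $2$ we have $t^{Dv}=\prod_i(1+y_i)^{v_i}$. Hence $L(V)\sub\FF_2[[y]]$ and $S(V)=DS_0$ for some $S_0\sub\NN^n$. The weight of $D\alpha$ is $|\alpha|=\sum_i\alpha_i$. Therefore, denoting $\mathfrak m=(y_1,\dots,y_n)$, the number of $\alpha\in S_0$ with $|\alpha|\le s$ equals the dimension of the image of $L(V)$ in $\FF_2[[y]]/\mathfrak m^{s+1}$. It is at least the dimension of the image of $L(V)$ in
\[
R_s=\FF_2[[y]]\big/\big(\mathfrak m^{s+1}+(y_1^q,\dots,y_n^q)\big).
\]
The images of the elements $t^{Dv}$ span $R_s$ and depend only on $v$ modulo $q$. Choose $J\sub(\ZZ/q\ZZ)^n$ indexing a basis among them. By averaging, some translate of $V_0$ meets at least $q^{-\eta n}|J|$ of the classes in $J$. Translating $V_0$ multiplies $L(V)$ by a unit of $\FF_2[[y]]$, which does not change the dimension of its image. We conclude that
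\[
\#\{\alpha\in S_0\,;\,|\alpha|\le s\}\ge q^{-\eta n}\dim R_s=q^{-\eta n}\,\#\{\alpha\in\{0,\dots,q-1\}^n\,;\,|\alpha|\le s\}.
\]
Let $\rho=1-q^{-1/2}$. Multiplying by $(1-\rho)\rho^s$ and summing over $s\ge0$ gives
\begin{equation}\label{eq:generating}
\sum_{\alpha\in S_0}\rho^{|\alpha|}\ge q^{-\eta n}\Big(\frac{1-\rho^q}{1-\rho}\Big)^n.
\end{equation}
The operator $C_i$ absorbs a dilation of the $i$-th coordinate and commutes with dilations of the others, so $V^*=C_n\cdots C_1S_0$. Compression does not decrease the sum in \eqref{eq:generating}, and hence the same bound holds with $V^*$ in place of $S_0$.

Let $\alpha$ be random, with independent coordinates and $\PP(\alpha_i=j)=(1-\rho)\rho^j$. Since $\rho^q\le e^{-\sqrt q}\le(1+\sqrt q)^{-1}$, we obtain
\[
\PP(\alpha\in V^*)\ge q^{-\eta n}(1-\rho^q)^n\ge q^{-\eta n}(1+q^{-1/8})^{-n}.
\]
Let $Z(\alpha)=\#\{i\,;\,\alpha_i<w\}$. As $\PP(\alpha_i<w)\le w(1-\rho)=q^{-1/4}$, we have $\EE\,q^{Z/8}\le(1+q^{-1/8})^n$. The minimum $Z_0$ of $Z$ on $V^*$ thus satisfies
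\[
q^{Z_0/8}\le q^{\eta n}(1+q^{-1/8})^{2n}.
\]
Taking logarithms, and using $k\ge8$ and $2\log(1+x)\le3x$, we get $Z_0\le\xi n$. Take a point of $V^*$ attaining the minimum, and let $I$ be the set of its coordinates which are at least $w$. Since $V^*$ is a down-set, it contains $Q_w^I$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rich}}
Let $I$ be given by Lemma \ref{lem:box}, let $E=(A+B)^*$, and put $z(\alpha)=\#\{i\in I\,;\,\alpha_i=0\}$. As $E$ is a down-set, a point $\beta\in\NN^n$ lies in $E+Q_s^I$ if and only if replacing $\beta_i$ by $\max\{\beta_i-s+1,0\}$ for all $i\in I$ produces a point of $E$. Hence
\[
|E+Q_s^I|=\sum_{\alpha\in E}s^{z(\alpha)}.
\]
Since $2=w^{4/k}$ and $4/k\le1$, Jensen's inequality and Lemmas \ref{lem:star} and \ref{lem:box} yield
\[
\frac{|E+Q_2^I|}{|E|}\le\Big(\frac{|E+Q_w^I|}{|E|}\Big)^{4/k}\le\Big(\frac{|A+B+V|}{|A+B|}\Big)^{4/k}.
\]
Moreover, $|A^*+B^*+\{0,1\}^n|\le2^{n-|I|}|E+Q_2^I|$. Applying \eqref{eq:GT} to $A^*$ and $B^*$ proves the first inequality of the proposition. The second holds because $|A+B|\le|A+B+V|$.\qed

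\section{The thick case}\label{sec:thick}

\subsection{Entropy along chains of lattices}
All random vectors in this section are finitely supported, and $X'$ is an independent copy of $X$. For $X$ with values in $\ZZ^n$ and subgroups $\Gamma\sub\Lambda\sub\ZZ^n$, put
\[
H_X(\Lambda:\Gamma)=H(X/\Gamma\mid X/\Lambda)=H(X/\Gamma)-H(X/\Lambda),\qquad\ell(\Lambda:\Gamma)=\log[\Lambda:\Gamma].
\]
Both quantities are additive along chains, and $0\le H_X\le\ell$. If $X$ and $Y$ are independent, then conditioning on $Y$ shows that
\begin{equation}\label{eq:monotone}
H_{X+Y}(\Lambda:\Gamma)\ge H_X(\Lambda:\Gamma).
\end{equation}
Thus $H_{X+Y}-H_X$ is non-negative and additive. Its sum along any descending chain is at most its value at $(\ZZ^n:\{0\})$, which is $H(X+Y)-H(X)$.

For independent $X,Y$ in a finite vector space over $\FF_2$, the entropic Ruzsa distance between their laws is $d(X,Y)=H(X+Y)-\frac12H(X)-\frac12H(Y)$. It is symmetric and satisfies the triangle inequality, see \cite{GGMT}. We denote by $U_F$ the uniform distribution on $F$.

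\begin{thm}[{\cite[Theorem 1.8]{GGMT}}]\label{thm:PFR}
For any $X_1,X_2$ with values in $\FF_2^m$ there is a subspace $F$ such that $d(X_1,U_F)+d(X_2,U_F)\le11\,d(X_1,X_2)$.
\end{thm}

\begin{lem}\label{lem:PFR}
Let $\Lambda,\Lambda'$ be dyadic lattices with $2\Lambda\sub\Lambda'\sub\Lambda$. For every $X$ there is a lattice $\Gamma$ between $\Lambda'$ and $\Lambda$ such that
\[
H_X(\Lambda:\Gamma)+(\ell-H_X)(\Gamma:\Lambda')\le24\,(H_{X+X'}-H_X)(\Lambda:\Lambda').
\]
\end{lem}

\begin{proof}
For each coset $\omega$ of $\Lambda$ charged by $X$, fix $z_\omega\in\omega$ and let $X_\omega$ have the conditional law of $(X-z_\omega)/\Lambda'$ given $X\in\omega$. It takes values in the $\FF_2$-vector space $\Lambda/\Lambda'$. Let $\omega,\omega'$ be independent copies of $X/\Lambda$. Conditioning on both $X/\Lambda$ and $X'/\Lambda$, rather than on their sum, gives
\[
\bar d:=\EE\,d(X_\omega,X_{\omega'})\le(H_{X+X'}-H_X)(\Lambda:\Lambda').
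\]
Choose $\omega_0$ with $\EE\,d(X_\omega,X_{\omega_0})\le\bar d$. By the triangle inequality $d(X_{\omega_0},X_{\omega_0})\le2\bar d$, so Theorem \ref{thm:PFR} provides a subspace $F=\Gamma/\Lambda'$ with $d(X_{\omega_0},U_F)\le11\bar d$. Hence $\EE\,d(X_\omega,U_F)\le12\bar d$. It remains to average the identity
\[
2d(X_\omega,U_F)=H(X_\omega/F)+\log|F|-H(X_\omega\mid X_\omega/F).\qedhere
\]
\end{proof}

For $\Lambda,\Lambda'$ as in Lemma \ref{lem:PFR}, we say that $X$ is {\em sparse} on $(\Lambda:\Lambda')$ if $H_X(\Gamma:\Lambda')\le\frac12\ell(\Gamma:\Lambda')$ for all intermediate lattices $\Gamma$. We say that it is {\em dense} on $(\Lambda:\Lambda')$ if $H_X(\Lambda:\Gamma)\ge\frac12\ell(\Lambda:\Gamma)$ for all such $\Gamma$.

\begin{lem}\label{lem:split}
\begin{enumerate}
\item[(i)] For every $X$ and every dyadic lattice $\Lambda$ there is a lattice $\Gamma$ between $2\Lambda$ and $\Lambda$ such that $X$ is sparse on $(\Lambda:\Gamma)$ and dense on $(\Gamma:2\Lambda)$.
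\item[(ii)] On a pair where $X$ is sparse, $H_X\le24(H_{X+X'}-H_X)$.
\item[(iii)] On a pair where $X$ is dense, $\ell-H_X\le24(H_{X+X'}-H_X)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), take $\Gamma$ maximizing $(\ell-2H_X)(\Lambda:\Gamma)$ and use additivity. For (ii), note that the second summand on the left in Lemma \ref{lem:PFR} is at least $H_X(\Gamma:\Lambda')$. For (iii), note that the first summand is at least $(\ell-H_X)(\Lambda:\Gamma)$.
\end{proof}

\begin{lem}\label{lem:limit}
Let $\ZZ^n=\Lambda_0\supseteq\Lambda_1\supseteq\cdots$ be an infinite chain such that for all $i$,
\[
2\Lambda_i\sub\Lambda_{i+1},\qquad\ell(\Lambda_i:\Lambda_{i+1})\ge\delta n,\qquad H(X/\Lambda_i)\le h.
\]
Then there is a subspace $W\sub\QQ^n$ with $\codim W\ge\delta n$ and $H(X/W)\le h$.
\end{lem}

\begin{proof}
Let $W$ be the span of $\Lambda_\infty=\bigcap_i\Lambda_i$. Since $X$ is finitely supported, for large $i$ we have $H(X/W)\le H(X/\Lambda_\infty)=H(X/\Lambda_i)\le h$. Write $\ZZ^n/\Lambda_\infty\cong\ZZ^j\times T$, where $j=\codim W$ and $T$ is finite. As $\Lambda_i\supseteq\Lambda_\infty+2^i\ZZ^n$, we get $2^{\delta ni}\le[\ZZ^n:\Lambda_i]\le2^{ji}|T|$ for all $i$. Hence $j\ge\delta n$.
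\end{proof}

\subsection{Thick sets of small tripling}

\begin{prop}\label{prop:self}
Let $k\ge1$ be an integer, $L\ge1$ and $0<\delta\le1/26$. Suppose that $B$ is $a$-thick, $|3B|\le2^{Ln}|B|$ and $\log a\ge4kL/\delta^2$. Then $B$ is $(k,26\delta)$-rich.
\end{prop}

\begin{proof}
Let $X$ be uniform on $B$ and put
\[
\Delta=(H_{X+X'}-H_X)+(H_{X+2X'}-H_X).
\]
Both brackets are non-negative, and the sum of $\Delta$ along any descending chain is at most $2Ln$. Starting from $\Lambda=\ZZ^n$, repeat the following step, in which $\Gamma$ is given by Lemma \ref{lem:split}(i):
\begin{itemize}
\item if $\ell(\Lambda:\Gamma)\ge\delta n$, move to $\Gamma$;
\item otherwise, if $\Delta(\Lambda:2^k\Lambda)\ge\delta n$, move to $2^k\Lambda$, passing through $2\Lambda,4\Lambda,\dots$;
\item otherwise, stop.
\end{itemize}
A move from $\Lambda$ to $\Lambda'$ satisfies $H_X(\Lambda:\Lambda')\le(k/\delta)\Delta(\Lambda:\Lambda')$. In the first case this follows from Lemma \ref{lem:split}(ii), and in the second from $\ell(\Lambda:2^k\Lambda)=kn$.

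If the process never stops, Lemma \ref{lem:limit} gives a subspace $W$ with $\codim W\ge\delta n$ and $H(X/W)\le2kLn/\delta$. Let $M$ be the largest size of the intersection of $B$ with a translate of $W$. Then $M|B/W|\le|2B|\le2^{Ln}|B|$, so
\[
H(X/W)\ge\log(|B|/M)\ge\delta n\log a-Ln>2kLn/\delta,
\]
a contradiction.

Let $\Lambda$ be the lattice at which we stop, and set $h_i=H_X(2^i\Lambda:2^{i+1}\Lambda)$. By Lemma \ref{lem:split}(iii) and the stopping rule,
\[
h_0\ge H_X(\Gamma:2\Lambda)\ge\ell(\Gamma:2\Lambda)-24\delta n\ge(1-25\delta)n.
\]
For $i\ge1$ we have $H_{2X'}(2^i\Lambda:2^{i+1}\Lambda)=h_{i-1}$, so \eqref{eq:monotone} gives $h_{i-1}-h_i\le\Delta(2^i\Lambda:2^{i+1}\Lambda)$. Summing, we find that $h_0-h_j\le\Delta(\Lambda:2^k\Lambda)<\delta n$ for all $j<k$. Thus $H_X(\Lambda:2^k\Lambda)\ge(1-26\delta)kn$. Consequently, within some coset of $\Lambda$ the set $B$ meets at least $2^{(1-26\delta)kn}$ cosets of $2^k\Lambda$.
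\end{proof}

\subsection{Multiples of thick sets}
When $A$ is much larger than $B$, we shall pass from $B$ to $mB$ through an unbounded number of doublings. The errors given by Proposition \ref{prop:self} are not summable along such a sequence. For multiples of $B$, however, one can obtain errors which are polynomially small. We first express thickness in terms of entropy.

\begin{lem}\label{lem:uncross}
Let $B$ be $2$-thick and let $0<\delta\le1$. There is a random vector $Y$ with values in $B$ such that $H(Y/W)\ge\delta^2n/4$ whenever $\codim W\ge\delta n$.
\end{lem}

\begin{proof}
Regard $f_W=H(Y/W)$ as a function of the law of $Y$. It is continuous and concave, and only finitely many such functions occur, since $f_W$ depends only on the partition of $B$ induced by $W$. Suppose that the claim fails. By the minimax theorem, some convex combination of the functions $f_W$ with $\codim W\ge\delta n$ is everywhere smaller than $\delta^2n/4$, and we may take its coefficients to be rational. We thus have a list $W_1,\dots,W_N$ with
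\begin{equation}\label{eq:list}
\frac1N\sum_i\codim W_i\ge\delta n,\qquad\frac1N\sum_if_{W_i}<\frac{\delta^2n}4\quad\text{everywhere}.
\end{equation}
The variable $Y/(W\cap W')$ carries the same information as the pair $(Y/W,Y/W')$, and $Y/(W+W')$ is a function of either member of the pair. By submodularity of entropy, $f_{W\cap W'}+f_{W+W'}\le f_W+f_{W'}$. Replacing two incomparable subspaces in the list by their intersection and their sum therefore preserves \eqref{eq:list}, and it strictly increases $\sum_i(\dim W_i)^2$. After finitely many replacements the list is a chain.

At least $\delta N/2$ of its members have codimension at least $\delta n/2$. Let $W$ be the largest of them, so that $f_{W_i}\ge f_W$ for each of these members. Choosing $Y$ so that $Y/W$ is uniform on $B/W$ gives $f_W\ge\delta n/2$, which contradicts \eqref{eq:list}.
\end{proof}

\begin{prop}\label{prop:multiple}
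Let $J,k\ge1$ be integers, $L\ge1$ and $\theta=(24/25)^J$, and let $0<\delta\le1$ satisfy $\delta^2>8\theta L$. Suppose that $B$ is $2$-thick and $|2^{J+1}B|\le2^{Ln}|B|$. Then the sumset $2^{2J+k+1}B$ is $(k,2\delta)$-rich.
\end{prop}

\begin{proof}
Note that $\theta<\delta/8$. Let $X$ be the sum of the vector $Y$ from Lemma \ref{lem:uncross} and an independent uniform point of $B$. Then $H(X)\ge\log|B|$, and $H(X/W)\ge\delta^2n/4$ whenever $\codim W\ge\delta n$. Let $X_j$ be the sum of $2^j$ independent copies of $X$, and write $H_j=H_{X_j}$. Since $X_j$ takes values in $2^{j+1}B$, we have $H(X_J)-H(X)\le Ln$.

Given a dyadic lattice $\Lambda$, apply Lemma \ref{lem:split}(i) to $X_J$ to obtain $\Gamma$. By \eqref{eq:monotone}, $X_j$ is sparse on $(\Lambda:\Gamma)$ for all $j\le J$ and dense on $(\Gamma:2\Lambda)$ for all $j\ge J$. On $(\Lambda:\Gamma)$, part (ii) of that lemma gives $H_j\le\frac{24}{25}H_{j+1}$ for $j<J$. Hence $H_0\le\theta H_J$ there, and
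\begin{equation}\label{eq:cheap}
H_0(\Lambda:\Gamma)\le2\theta\,(H_J-H_0)(\Lambda:\Gamma).
\end{equation}
On $(\Gamma:2\Lambda)$, part (iii) gives $\ell-H_{j+1}\le\frac{23}{24}(\ell-H_j)$ for $j\ge J$, whence
\begin{equation}\label{eq:full}
(\ell-H_{2J})(\Gamma:2\Lambda)\le\theta n.
\end{equation}

Start from $\Lambda=\ZZ^n$ and move to $\Gamma$ as long as $\ell(\Lambda:\Gamma)\ge\delta n$. By \eqref{eq:cheap}, every lattice visited satisfies $H(X/\Lambda)\le2\theta Ln<\delta^2n/4$. In view of Lemma \ref{lem:limit}, the process stops. For the last lattice $\Lambda$, \eqref{eq:full} gives $H_{2J}(\Lambda:2\Lambda)\ge(1-2\delta)n$.

Thus some translate of $2^{2J+1}B$ contains a set $R\sub\Lambda$ of at least $2^{(1-2\delta)n}$ points which are distinct modulo $2\Lambda$. The $|R|^k$ sums $r_0+2r_1+\dots+2^{k-1}r_{k-1}$ with $r_i\in R$ are distinct modulo $2^k\Lambda$, since $r_0,r_1,\dots$ can be recovered one after another. They lie in $(2^k-1)R$, and hence in a translate of $2^{2J+k+1}B$.
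\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We write $r(A)=|A|^{1/n}$. We use Petridis' form \cite{Petridis} of Pl\"unnecke's inequality: if $A'$ minimizes $|A'+B|/|A'|$ among the non-empty subsets of $A$, then $|A'+B+V|/|A'+V|\le|A'+B|/|A'|$ for every $V$. In particular,
\begin{equation}\label{eq:Plunnecke}
\frac{r(A'+mB)}{r(A')}\le\Big(\frac{r(A+B)}{r(A)}\Big)^m\quad\forall m\ge1,\qquad|A||B+V|\le|A+B||A+V|.
\end{equation}
As in \cite{HKT}, this will let us treat sets of very different sizes through the multiples of $B$.

\subsection{An inequality with error in both terms}

\begin{prop}\label{prop:balanced}
Let $0<\eps\le1/2$ and let $B$ be $a$-thick, where $\log a\ge C\eps^{-3}\log^2(1/\eps)$ and $C$ is a sufficiently large absolute constant. Then $r(A+B)\ge(1-\eps)(r(A)+r(B))$ for every $A$.
\end{prop}

\begin{proof}
Suppose not. Since $r(A+B)\ge\max\{r(A),r(B)\}$, both $r(A)$ and $r(B)$ exceed $\eps(r(A)+r(B))$, and hence exceed $\eps\,r(A+B)$. Put $L=3\log(1/\eps)$. The first inequality in \eqref{eq:Plunnecke} gives
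\[
r(3B)\le r(A+B)^3/r(A)^2\le2^Lr(B).
\]
The second, applied to the triple $B,A,2B$, then gives $|A+B+B|\le2^{Ln}|A+B|$.

Let $\delta=\eps/1000$ and let $k$ be the least multiple of $8$ with $k\ge40L/\eps$. For large $C$ we have $\log a\ge4kL/\delta^2$, so $B$ is $(k,26\delta)$-rich by Proposition \ref{prop:self}. Apply Proposition \ref{prop:rich} with $V=B$. Here $\xi\le208\delta+3\eps^{15}\le\eps/2$ and $4L/k\le\eps/10$. We get $r(A)+r(B)\le2^\eps r(A+B)$, which is a contradiction since $2^{-\eps}\ge1-\eps$.
\end{proof}

\subsection{The growth of iterated sumsets}
For a set $B$, put $b_m=r(mB)/(m\,r(B))$. Thus $b_1=1$ and $b_m\ge1/m$.

\begin{prop}\label{prop:growth}
There are absolute constants $c_1,c_2,C,m_0>0$ such that for every $2$-thick set $B\sub\ZZ^n$ and all integers $m\ge1$ and $M\ge m_0$,
\[
b_m\ge c_1\qquad\text{and}\qquad b_m\ge(1-CM^{-c_2})\min_{1\le l\le M}b_l.
\]
\end{prop}

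\begin{proof}
We claim that for suitable $c_2>0$ and $m_0\ge2$,
\begin{equation}\label{eq:step}
m\ge m_0,\ b_m<1\quad\Longrightarrow\quad b_m\ge(1-m^{-c_2})\,b_{m'}\ \text{ for some }1\le m'\le m/2.
\end{equation}
Let $J$ be the largest multiple of $8$ with $s:=2^{3J+1}\le\sqrt m$, so that $J\ge\frac16\log m-9$. Put $L=\log m$, $\theta=(24/25)^J$ and $\delta=3\sqrt{\theta L}$. For large $m$ we have $J\ge8$ and $\delta\le m^{-c}$. Since $b_m<1$,
\[
|2^{J+1}B|\le|mB|\le2^{Ln}|B|.
\]
By Proposition \ref{prop:multiple} with $k=J$, the set $V=sB$ is $(J,2\delta)$-rich. Let $m'=\lfloor(m-s)/2\rfloor$. Proposition \ref{prop:rich}, applied to two copies of $m'B$, yields
\[
2\,r(m'B)\le2^\xi r(mB),\qquad\xi=16\delta+3\cdot2^{-J/8}.
\]
That is, $b_m\ge2^{-\xi}(2m'/m)\,b_{m'}$. For large $m$, both $\xi$ and $1-2m'/m$ are bounded by a fixed negative power of $m$, and \eqref{eq:step} follows.

Now apply \eqref{eq:step} repeatedly, until reaching an index $l$ with $l\le M$ or $b_l\ge1=b_1$. The indices to which it is applied exceed $M$, and each is at most half of the previous one. Therefore
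\[
b_m\ge P(M)\min_{1\le l\le M}b_l,\qquad P(M)=\prod_{i\ge0}\big(1-(2^iM)^{-c_2}\big).
\]
Since $P(M)\ge1-CM^{-c_2}$, this is the second assertion. Since $P(M)>0$, the first follows by fixing $M$ and using $b_l\ge1/l$.
\end{proof}

\subsection{Conclusion of the proof}
Let $B$ be $a$-thick and put
\[
K=r(A+B)/r(A),\qquad t=r(B)/r(A).
\]
We have to show that $K\ge1+t/(1+C_0(\log a)^{-1/7})$. Let $A'$ be as in \eqref{eq:Plunnecke}, and let $a_0$ be a large absolute constant.\medskip

\noindent\textbf{Case 1:} $a\ge a_0$. Put $\eps=(\log a)^{-1/7}$. All the sets $mB$ are $a$-thick, and for $a_0$ large enough Proposition \ref{prop:balanced} applies to them with $\eps^2$ in place of $\eps$. Splitting $l=\lfloor l/2\rfloor+\lceil l/2\rceil$, we obtain by induction that $b_l\ge(1-\eps^2)^{\lceil\log l\rceil}$. Proposition \ref{prop:growth} with $M=\lceil\eps^{-1/c_2}\rceil$ now shows that $b_m\ge1-C\eps$ for all $m$.

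By \eqref{eq:Plunnecke}, by Proposition \ref{prop:balanced} for the pair $A',mB$, and since $r(A')\le r(A)$,
\begin{equation}\label{eq:power}
K^m\ge(1-\eps^2)(1+b_m\,mt)\qquad\forall m\ge1.
\end{equation}
If $t\ge\eps$, then $m=1$ gives $K\ge1+(1-2\eps)t$. If $t<\eps$, take $m=\lceil\eps/t\rceil$, so that $\eps\le mt\le2\eps$. Taking natural logarithms in \eqref{eq:power},
\[
m(K-1)\ge m\ln K\ge-2\eps^2+(1-C\eps)mt-\tfrac12(mt)^2\ge\big(1-(C+3)\eps\big)mt.
\]
In both situations $K\ge1+(1-C'\eps)t$, with an absolute constant $C'$. We may assume that $a_0$ is so large that $C'\eps\le1/2$, and then $1-C'\eps\ge1/(1+2C'\eps)\ge1/2$.\medskip

\noindent\textbf{Case 2:} $2\le a<a_0$. If $\codim W=j\ge1$, then $B/W$ is a $2$-thick subset of $\ZZ^n/(W\cap\ZZ^n)\cong\ZZ^j$. By Proposition \ref{prop:growth} in dimension $j$, we have $|(mB)/W|\ge(c_1m)^j$. Hence $mB$ is $a_0$-thick for the absolute constant $m=\lceil a_0/c_1\rceil$. Case 1 for the pair $A',mB$, together with \eqref{eq:Plunnecke}, gives $K^m\ge1+t/2$. If $t\le2$, it follows that
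\[
K-1\ge\frac{\ln(1+t/2)}m\ge\frac t{4m}.
\]
If $t>2$, then $K\ge t\ge1+t/2$. As $(\log a)^{-1/7}$ is bounded below in this case, it remains to choose $C_0$ large enough.\qed

\section{Proof of Theorem \ref{thm:entropy}}\label{sec:entropy}

We pass from sets to entropies by the method of types, as in \cite{RuzsaEnt}. Fix $\tau>0$ and $2\le a'<a$. Let $A_N\sub\ZZ^{nN}$ be the set of sequences in $(\supp\mu)^N$ whose empirical distribution is within total variation distance $\tau$ of $\mu$, and define $B_N$ from $\nu$ in the same way.

We claim that $B_N$ is $a'$-thick for large $N$. Let $W\sub(\QQ^n)^N$ have codimension $j$ and let $\pi$ be the quotient map. Let $E_i$ be the image under $\pi$ of the first $i$ factors, and put
\[
j_i=\dim E_i-\dim E_{i-1},\qquad I=\{i\,;\,j_i>0\}.
\]
Then $\sum_ij_i=j$ and $|I|\le j$. Let $Y_1,\dots,Y_N$ be independent with law $\nu$, where $Y_i$ is placed in the $i$-th factor, and let $Z_i=\sum_{l\in I,\,l\le i}\pi Y_l$. For $i\in I$, the variable $Z_i/E_{i-1}$ is the image of $Y_i$ under a linear map of rank $j_i$, so
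\[
H(Z_i)\ge H(Z_i/E_{i-1})+H(Z_i\mid Y_i)\ge j_i\log a+H(Z_{i-1}).
\]
Hence $H(Z_N)\ge j\log a$.

Suppose first that $j\le\tau N/2$. Fix a sequence in $(\supp\nu)^N$ whose empirical distribution is within $\tau/2$ of $\nu$. It stays in $B_N$ when its entries in $I$ are replaced by arbitrary points of $\supp\nu$. Thus $|B_N/W|\ge2^{H(Z_N)}\ge a^j$. Suppose next that $j>\tau N/2$, and write $\mathbf Y=(Y_1,\dots,Y_N)$. Then
\[
j\log a\le H(Z_N)\le H(\pi\mathbf Y)\le1+\log|B_N/W|+\PP(\mathbf Y\notin B_N)\,N\log|\supp\nu|.
\]
The last term does not depend on $W$ and is $o(N)$ by the law of large numbers. Hence $|B_N/W|\ge(a')^j$ for large $N$, uniformly in $W$. This proves the claim.

Let $h_\tau$ be the maximum of $H(X+Y)$ over all laws of $(X,Y)$ on $\supp\mu\times\supp\nu$ whose marginals are within $\tau$ of $\mu$ and $\nu$. The empirical distribution of any sequence in $A_N+B_N$ has entropy at most $h_\tau$. The standard estimates for the number of sequences of a given type yield
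\[
|A_N+B_N|\le2^{Nh_\tau+o(N)},\qquad|A_N|\ge2^{NH(\mu)-o(N)},\qquad|B_N|\ge2^{NH(\nu)-o(N)}.
\]
Applying Theorem \ref{thm:main} in dimension $nN$ and letting $N\to\infty$, we get
\[
2^{h_\tau/n}\ge2^{H(\mu)/n}+\frac{2^{H(\nu)/n}}{1+C_0(\log a')^{-1/7}}.
\]
Finally, let $a'\to a$ and $\tau\to0$. Any limit point of the laws attaining $h_\tau$ is a coupling of $\mu$ and $\nu$ with the required property.\qed

\end{document}
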